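# Reduction of Linear Programming to Rough Linear Approximation in Norms Far from Euclidean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares solves a linear approximation problem in a norm on $\mathbb R^m$ within the factor $D$, the distance from the norm to a Euclidean one. We show that linear programming reduces to rough approximation in every family of norms with $\log D\ge(\log m)^a$, where $a>1/2$. For sums of squared norms of several residual vectors, any $a>0$ suffices. There, linear programming reduces to approximation within $D^{1/2-\varepsilon}$, and within $D^{1-\varepsilon}$ if the norms are symmetric. The reductions are nonuniform, of quasi-polynomial size and polylogarithmic depth. Thus, for these sums and symmetric norms, least squares gives the best exponent possible for a fast parallel algorithm, unless linear programming has such an algorithm.

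**Key words** Linear programming, linear approximation, least squares, Banach–Mazur distance, parallel computation.

Vaserstein (2006) reduced linear programming to Chebyshev approximation through matrix games. His reduction needs an accurate solution: when the largest payoff is 1, every mixed strategy is within the factor 2 of the optimum. In this paper we ask which norms can replace the Chebyshev norm, and how rough the solution may be. We answer in terms of the distance to a Euclidean norm.

We begin with definitions. Logarithms are binary, and $c,C$ denote positive absolute constants, not always the same.

Let $X$ be $\mathbb R^m$, $m\ge2$, with an arbitrary norm. A *linear approximation problem* is

$$\|f\|\to\min,\tag{1}$$

where $f$ is a column of $m$ affine functions. With several such columns, we also consider

$$\big(\|f_1\|^2+\cdots+\|f_J\|^2\big)^{1/2}\to\min.\tag{2}$$

Both ask for the distance from a vector to a subspace of a normed space $Y$. In (1) we have $Y=X$, and in (2) we write $Y=l^2_J(X)$. To solve a problem *within the factor $G$* is to find a number between its optimal value and $G$ times that value.

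The *Banach–Mazur distance* $D$ is the least number such that $|y|\le\|y\|\le D|y|$ for some Euclidean norm $|\cdot|$. Always $D\le\sqrt m$ (John, 1948), and $D=m^{|1/2-1/p|}$ for the $l^p$ norm. A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates.

A *circuit of size $s$* has Boolean nodes $x_1,\dots,x_s$. The first $\nu$ nodes, $1\le\nu<s$, hold the input $w$. Every other node is a function of two earlier ones. The input is *accepted* if $x_s=1$ and *rejected* otherwise. Feasibility of a rational linear program, as well as any bit of an optimal solution, is computed by a circuit of polynomial size (Khachiyan, 1979).

A *fast parallel algorithm* is a family of circuits, not necessarily uniform, whose depth and logarithm of size are polylogarithmic in the input length. Least squares has one (Csanky, 1976), and it solves (1) and (2) within the factor $D$. If linear programming has one, then so does every polynomial-time problem (Dobkin, Lipton and Reiss, 1979).

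A *parity* is a function $(-1)^{\sum_{i\in I}w_i}$. We say that a circuit *reduces to approximation in $Y$ with gap $G$ and $T$ parities* if there are a subspace $V\subset Y$, vectors $b_1,\dots,b_T\in Y$ and parities $e_1,\dots,e_T$ such that the distance from

$$b(w)=e_1(w)b_1+\cdots+e_T(w)b_T$$

to $V$ is at most 1 for accepted $w$ and at least $G$ for rejected $w$. So only the constant terms of the affine functions depend on the input.

**Theorem 1.** *For every norm on $\mathbb R^m$, every circuit of size $s$ reduces to (2), with $J,T\le2^{C\log s\,\log^2m}$ and gap*

$$\frac{c\sqrt D}{s\log s\,\log m}.$$

*If the norm is symmetric, the gap can be taken to be $cD/(s\log s\,\log^2m)$.*

**Theorem 2.** *Let $G\ge\max(s,\log m)$. For every norm on $\mathbb R^m$ with*

$$\log^2D\ge C\log m\,\log s\,\log G,\tag{3}$$

*every circuit of size $s$ reduces to (1), with gap $G$ and at most $m$ parities.*

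**Corollary.** *Suppose that linear programming has no fast parallel algorithm. Fix $a,\varepsilon>0$. For each large $m$, take a norm on $\mathbb R^m$ with $\log D\ge(\log m)^a$, in coordinates where it is within the factor $m$ of the standard Euclidean norm. Then no fast parallel algorithm solves*

- *problem (2) within $D^{1/2-\varepsilon}$;*
- *problem (2) within $D^{1-\varepsilon}$, if the norms are symmetric;*
- *problem (1) within $2^{(\log m)^{2a-1-\varepsilon}}$, if $a>1/2$.*

For example, when the residual vectors in (2) are measured in $l^p$, $p\ne2$, the exponent in the factor $m^{|1/2-1/p|}$ cannot be lowered.

The closest earlier result is due to Kalai, Raz and Regev (2016). They proved P-hardness, under quasi-polynomial reductions, of approximating a linear program over a fixed polyhedron. Their programs use the nonnegativity of probabilities, which is not available in (1) and (2). The idea of following a computation through a random fingerprint, so that errors only add up, appears in Kalai, Raz and Rothblum (2014).

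Lower bounds for parallel convex optimization in various norms (Nemirovski, 1994; Diakonikolas and Guzmán, 2020) concern functions hidden in an oracle. For (1) in $l^p$, $p\ne2$, the algorithms of Jambulapati, Liu and Sidford (2021) and Adil, Kyng, Peng and Sachdeva (2022) solve a polynomially long sequence of least squares problems.

Now we turn to the proofs. First we show that it suffices to factor one matrix through $Y$. Given parities, put

$$K(w,w')=\frac1T\sum_{i=1}^Te_i(w)e_i(w').$$

From now on, $w$ is an accepted input and $w'$ is a rejected one.

**Lemma 1.** *Suppose that vectors $u(w)\in Y$ and functionals $\psi(w')\in Y^*$ satisfy*

$$\langle\psi(w'),u(w)\rangle=K(w,w'),\qquad\|u(w)\|\le1,\qquad\|\psi(w')\|\le1/G.$$

*Then the circuit reduces to approximation in $Y$ with gap $G$ and these parities.*

*Proof.* Let $e(\cdot)=(e_i(\cdot))_i/\sqrt T$, a unit vector. Let $R\subset\mathbb R^T\times Y$ be the span of the pairs $(e(w),u(w))$, and let $E$ be its projection to $\mathbb R^T$. Put $V=\{y:(0,y)\in R\}$. Choose a linear map $L:E\to Y$ whose graph lies in $R$. We will take $b=Le$.

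Since $Le(w)-u(w)\in V$, the distance for accepted inputs is at most 1.

By linearity, $\langle\psi(w'),y\rangle=e(w')\cdot z$ for all $(z,y)\in R$. So $\psi(w')$ vanishes on $V$. If $e(w')\in E$, it takes the value 1 at $Le(w')$, and the distance is at least $G$.

It remains to treat the vectors $e(w')\notin E$. If $V=Y$, then all $\psi(w')$ vanish, no $e(w')$ lies in $E$, and we may replace $V$ and $L$ by zero. So we may choose $y_0\notin V$. Extend $L$ to $\mathbb R^T$. Take a linear form $h$ that vanishes on $E$ but at none of the remaining $e(w')$. Adding a large multiple of $h(\cdot)y_0$ to $L$ finishes the proof. ∎

Next we express $K$ through the Walsh matrix. This step does not involve the norm.

**Lemma 2.** *Let $q\ge2$ be a power of 2, let $k\ge1$ be an integer, and put*

$$d=\lceil\log s\rceil,\qquad N=q^{2k},\qquad T=q^{2dk^2+(d+1)k},\qquad S=24sdkq.$$

*For every circuit of size $s$, there are $T$ parities such that*

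$$K(w,w')=\frac1{T\sqrt N}\sum_{j=1}^{ST}\alpha_j(w)\,\beta_j(w')\,(-1)^{\xi_j(w)\cdot\eta_j(w')}\tag{4}$$

*for all accepted $w$ and rejected $w'$. Here $\alpha_j,\beta_j$ take values in $\{0,\pm1\}$, and $\xi_j,\eta_j$ take values in $\mathbb F_2^{\log N}$.*

*Proof.* Let $F$ be the field of $q$ elements, and let $\chi(y)=(-1)^{\operatorname{Tr}y}$.

We use a tree hash, as in Wegman and Carter (1981). Choose independent uniform $k\times k$ matrices $A_{i,0},A_{i,1}$ over $F$, for $1\le i\le d$. Given $z\in F^{2^d}$, place the column $(z_j,0,\dots,0)\in F^k$ at leaf $j$ of a complete binary tree. At a vertex of height $i$, place $A_{i,0}v+A_{i,1}v'$, where $v,v'$ are the columns at its children. Let $H(z)$ be the probability that the root gets 0.

Let $x,x'$ be the node values for $w,w'$. Let $H_t=H(z)$, where $z_j=x_j+x'_j\in F$ for $j\le t$, and $z_j=0$ for $j>t$.

Choose also independent uniform $\lambda_0,\dots,\lambda_d\in F^k$. There are $T$ choices of $(A,\lambda)$. The number $H_\nu$ is the average of $\chi(\lambda_d\cdot\text{root})$, and the root is linear in $z$. Hence $H_\nu=K(w,w')$ for $T$ suitable parities. Thus

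$$K=H_s+\sum_{t>\nu}(H_{t-1}-H_t).$$

If the two arguments of node $t$ have the same values in $x$ and $x'$, then $H_{t-1}=H_t$. We split each difference according to the other 12 possibilities for these four bits. This writes $K$ as a sum of at most $24s$ terms

$$\pm\,\alpha(w)\beta(w')H_t,$$

where $\alpha,\beta$ take values 0 and 1. Each term has a fixed index $j\le t$ such that $z_j=1$ whenever $\alpha\beta\ne0$. For the first term $H_s$, this index is $s$, since $w$ is accepted and $w'$ is rejected.

Fix such a term, and assume $z_j=1$. Let $v_0,\dots,v_d$ be the columns on the path from leaf $j$ to the root. Since $v_0\ne0$, the event $v_d=0$ is the disjoint union of the events

$$v_i=\cdots=v_d=0,\qquad v_{i-1,1}=\cdots=v_{i-1,h-1}=0,\qquad v_{i-1,h}=\gamma,\tag{5}$$

where $1\le i\le d$, $1\le h\le k$, and $0\ne\gamma\in F$. There are fewer than $dkq$ of them.

We compute the probability of (5). Let $y$ be column $h$ of the matrix applied to $v_{i-1}$. Then $v_i=v_{i-1,h}\,y+\rho$, where neither $v_{i-1}$ nor $\rho$ depends on $y$. So in (5) we can replace the equation $v_i=0$ by $y=\gamma^{-1}\rho$.

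The indicator of the other equations in (5) is the average over $\lambda$ of

$$\chi\Big(\sum_{l>i}\lambda_l\cdot v_l+\sum_{l\le h}\lambda_{i-1,l}\,v_{i-1,l}+\lambda_{i-1,h}\gamma\Big).$$

Every path from a leaf to the root meets only one matrix of height $i$. Therefore all columns in the tree are affine in $y$, and the argument of $\chi$ has the form $\ell+y\cdot U+\lambda_{i-1,h}\gamma$. Here $\ell\in F$ and $U\in F^k$, like $\rho$, are linear in $z$ and do not depend on $y$.

Averaging over $y$ first, we see that the probability of (5) is the average, over all $T$ choices of $(A,\lambda)$, of

$$q^{-k}\chi\big(\ell+\gamma^{-1}\rho\cdot U+\lambda_{i-1,h}\gamma\big).\tag{6}$$

Write $\rho=\rho_1+\rho_2$, where the summands come from $x$ and $x'$, and similarly for $U$ and $\ell$. Then (6) is the product of $N^{-1/2}$, a sign depending on $w$, a sign depending on $w'$, and

$$\chi\big(\gamma^{-1}(\rho_1\cdot U_2+\rho_2\cdot U_1)\big).$$

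The last factor is a character of $(\rho_1,U_1)\in F^{2k}\cong\mathbb F_2^{\log N}$, and the character is determined by $w'$. So it equals $(-1)^{\xi(w)\cdot\eta(w')}$. Collecting the terms and padding with zero terms gives (4). ∎

**Proof of Theorem 1.** Take $q=2$, and let $N=4^k$ be the least power of 4 with $N\ge m$. Let $\omega$ be the norm of the Walsh transform

$$(y_\xi)_\xi\mapsto\Big(N^{-1/2}\sum_\xi(-1)^{\xi\cdot\eta}y_\xi\Big)_\eta$$

on $l^2_N(X)$. There are $y_\xi\in X$ and $y^*_\eta\in X^*$ such that

$$\sum_\xi\|y_\xi\|^2=\sum_\eta\|y^*_\eta\|^2=1,\qquad\sum_{\xi,\eta}(-1)^{\xi\cdot\eta}\langle y^*_\eta,y_\xi\rangle=\omega\sqrt N.$$

We use $J=STN^2$ residual vectors, indexed by $j\le ST$ and $g,h\in\mathbb F_2^{\log N}$. With the functions from (4), put

$$u(w)_{j,g,h}=\alpha_j\,(-1)^{(\xi_j+g)\cdot h}\,y_{\xi_j+g},\qquad\psi(w')_{j,g,h}=\beta_j\,(-1)^{g\cdot\eta_j}\,y^*_{\eta_j+h}.$$

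Both have norm at most $\sqrt{STN}$. Modulo 2,

$$(\xi+g)\cdot h+g\cdot\eta=(\xi+g)\cdot(\eta+h)+\xi\cdot\eta.$$

So summation over $g,h$, followed by (4), gives $\langle\psi(w'),u(w)\rangle=\omega TN\,K(w,w')$. After scaling, Lemma 1 yields the gap $\omega/S=\omega/(48sdk)$. The bounds on $J$ and $T$ hold because $k\le\log m$. It remains to estimate $\omega$.

Let $\theta(X)$ be the least constant such that

$$\mathbb E\Big\|\sum_{i=1}^m\pm y_i\Big\|^2\le\theta(X)^2\sum_{i=1}^m\|y_i\|^2$$

for all $y_i\in X$, with independent random signs. By Kwapień (1972), $D$ is at most the product of the type 2 constants of $X$ and $X^*$. By Tomczak-Jaegermann (1979), these constants are attained, up to an absolute factor, on $m$ vectors. Thus

$$D\le C\,\theta(X)\,\theta(X^*).\tag{7}$$

Applying the Walsh transform to $(\pm y_1,\dots,\pm y_m,0,\dots,0)$ and averaging its squared norm gives $\omega\ge\theta(X)$. The Walsh matrix is symmetric, so $X^*$ has the same $\omega$. Hence $\omega\ge c\sqrt D$.

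Now let the norm be symmetric. Let $\varphi(n)\sqrt n$ be the norm of a vector with $n$ ones and $m-n$ zeros. Let $\varphi_+$ and $\varphi_-$ be the largest and the least $\varphi(n)$ over powers of two $n\le m$.

For $y_1\ge\cdots\ge y_m\ge0$, put $r_i=2^{i/2}y_{2^i}$. Splitting the coordinates into dyadic blocks gives

$$\varphi_-\max_i r_i\le\|y\|\le\varphi_+\sum_i r_i,\qquad\|y\|_2^2\le\sum_i r_i^2\le2\|y\|_2^2.$$

Therefore $D\le\sqrt2\,(1+\log m)\,\varphi_+/\varphi_-$.

For powers of two $n\le n'\le m$, take $n'/n$ vectors with disjoint supports and $n$ ones each. The Walsh transform of order $n'/n$ multiplies the norm of this family by $\varphi(n')/\varphi(n)$. This transform is its own inverse. Its norm is at most $\omega$, as we see by padding with zeros. So $\omega\ge\varphi_+/\varphi_-\ge cD/\log m$. ∎

For Theorem 2, we have to place all the terms of (4) in one copy of $X$. We use two more known facts. Below, $g_i$ are independent standard Gaussian variables.

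First, for $Z=\|\sum\pm y_i\|$ and $p\ge1$, we have

$$(\mathbb EZ^p)^{1/p}\le C\sqrt p\;\mathbb E\Big\|\sum g_iy_i\Big\|.\tag{8}$$

This is Kahane's inequality combined with the comparison of signs and Gaussians (Ledoux and Talagrand, 1991, Chapter 4).

Second, we use the form of Elton's theorem proved by Mendelson and Vershynin (2003). Suppose that $j$ vectors in the unit ball satisfy $\mathbb E\|\sum g_iy_i\|\ge\delta j$. Then there are $\sigma,\mu\in(c\delta,1)$ with $\sigma\mu\log^{1.6}(2/\mu)\ge c\delta$, and a subfamily of at least $\sigma^2j$ vectors on which

$$\Big\|\sum a_iy_i\Big\|\ge\mu\sum|a_i|\quad\text{for all real }a_i.\tag{9}$$

**Proof of Theorem 2.** Put

$$\tau(n)=\max\Big\{j^{-1/2}\,\mathbb E\Big\|\sum_{i=1}^jg_iy_i\Big\|\;:\;1\le j\le n,\ \|y_i\|\le1\Big\}.$$

This function is nondecreasing, and $c\le\tau(n)\le\sqrt n$.

Consider $m$ vectors whose squared norms add up to 1. Those of norm at most $1/m$ have total norm at most 1. The others fall into at most $1+\log m$ classes, in each of which the norms agree within the factor 2. By (8), this gives $\theta(X)\le C\tau(m)\log m$. So (7) shows that

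$$\tau(m)\ge c\sqrt D/\log m\tag{10}$$

for $X$ or for $X^*$.

We may assume that (10) holds for $X$. Otherwise we negate the output of the circuit, factor $K$ through $X^*$ as below, and interchange $u$ and $\psi$ before scaling and applying Lemma 1.

Let $q$ be the least power of 2 with $q\ge G$. Then $s\le q$ and $\log m\le q$. For every $k$, the numbers in Lemma 2 satisfy $STN\le q^{15dk^2}$. Fix a large absolute constant $B$. We claim that there are $k$ and $n<m$ such that

$$STN\le n,\qquad\tau(nN)\ge q^B\tau(n).\tag{11}$$

To see this, start with $n_0=q^{15d}$. Given $n_i$, let $k_i$ be the largest $k$ with $q^{15dk^2}\le n_i$, and put $n_{i+1}=n_iq^{2k_i}$. Each value $k$ occurs at most $15d(2k+1)/(2k)+1\le24d$ times. So at most $7\sqrt{d\log m/\log q}$ of the numbers $n_i$ are less than $m$. If (11) fails for all of them, then

$$\log\tau(m)\le8d\log q+7B\sqrt{d\log q\,\log m}.$$

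By (3) and $D\le\sqrt m$, we have $d\log q\le\log m$. Also $\log\log m\le\log q$. Hence (10) gives $\log D\le CB\sqrt{d\log q\,\log m}$. This contradicts (3) when the constant there is large enough, and proves the claim.

Apply the theorem of Mendelson and Vershynin to a family attaining $\tau(nN)$. Since $nN\le m^2$, we have $\delta\ge c/m$. We obtain $M\le nN$ vectors in the unit ball that satisfy (9), with

$$\mu\sqrt M\ge c\,\tau(nN)/\log^2m\ge c\,q^{B-2}\tau(n).\tag{12}$$

By (9), $\tau(M)\ge\mu\sqrt{2M/\pi}>\tau(n)$. Therefore $M>n\ge STN$.

Let $\kappa=\lfloor M/(STN)\rfloor$, so that $\kappa STN\ge M/2$. Label $\kappa STN$ of our vectors as $y_{l,j,\xi}$, where $l\le\kappa$, $j\le ST$, and $\xi\in\mathbb F_2^{\log N}$. Multiply them by independent random signs, which preserves (9). Put

$$u(w)=\sum_{l,j}\alpha_j(w)\,y_{l,j,\xi_j(w)}.$$

This sum has at most $\kappa ST\le M/N\le n$ terms. There are at most $2^s$ inputs. Summing the $s$-th moments given by (8), we find one choice of signs for which

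$$\|u(w)\|\le C\sqrt s\,\tau(n)\sqrt{\kappa ST}\quad\text{for all }w.$$

By (9) and the Hahn–Banach theorem, there is a functional $\psi(w')$ of norm at most $1/\mu$ with

$$\langle\psi(w'),y_{l,j,\xi}\rangle=\beta_j(w')(-1)^{\xi\cdot\eta_j(w')}.$$

By (4), $\langle\psi(w'),u(w)\rangle=\kappa T\sqrt N\,K(w,w')$. So Lemma 1 gives the gap

$$\frac{\mu\,\kappa T\sqrt N}{C\sqrt s\,\tau(n)\sqrt{\kappa ST}}=\frac{\mu\sqrt{\kappa STN}}{C\sqrt s\,S\,\tau(n)}\ge c\,q^{B-7}\ge G.$$

Here we used (12) and $S\le24q^4$, which holds because $k\le\log m\le q$. Finally, $T\le n<m$. ∎

**Proof of the Corollary.** First we make the data rational, losing a constant factor in the gap.

In both constructions we can round the vectors $y$ to $O(\log m)$ binary digits. This changes $\omega$ and $\mu$ by at most a constant factor, and the pairing remains an exact multiple of $K$. In the dual case of Theorem 2, the vector $u(w)$ is a bounded solution of a rational linear system, and we replace it by a nearby rational solution.

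In Lemma 1, we may omit the factor $\sqrt T$. Then $V$ and $L$ are found from linear equations, and $h$ must avoid at most $2^s$ rational hyperplanes. By Cramer's rule, all numbers, including the large multiple, can be taken of length polynomial in $s$, $T$ and $\dim Y$.

Now take a circuit of size $s$ for linear programming, with $s$ large. For (2), choose $\log m=\lceil(\log s)^{2/a}\rceil$. Then $\log D\ge\log^2s$, so the denominators in Theorem 1 are $D^{o(1)}$.

For (1), we may assume that $\varepsilon$ is small. Choose $\log m=\lceil(\log s)^{2/\varepsilon}\rceil$ and $\log G=2(\log m)^{2a-1-\varepsilon}$. Then Theorem 2 applies.

In each case the gap exceeds the stated factor, and the problem has size quasi-polynomial in $s$. Computing $b(w)$ requires only parities and signed sums of fixed numbers. So a fast parallel algorithm for the approximation problem would give one for linear programming. ∎

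**Remark.** The gap in Theorem 1 is almost inversely proportional to $s$. This matches the standard smoothing method (Nesterov, 2005), which we recall.

For an integer $t\ge1$, put $\Lambda=Dt/2$, and on $Y$ define

$$\Phi(y)=\min_u\big(\|u\|^2+\Lambda|y-u|^2\big).$$

Its gradient is $2\Lambda$-Lipschitz, and $\Phi(y)\le\|y\|^2\le(1+D^2/\Lambda)\Phi(y)$. Let $y_0$ be the least squares residual and $\bar y$ an optimal residual, so that $|y_0-\bar y|\le\|\bar y\|$. After $t$ accelerated gradient steps from $y_0$ in the affine space of residuals,

$$\Phi(y_t)\le\Phi(\bar y)+4\Lambda|y_0-\bar y|^2/t^2.$$

Hence $\|y_t\|\le(1+2D/t)\|\bar y\|$. For the $l^1$ and Chebyshev norms, a step consists of least squares and sorting. So $O(m^{1/2-\delta})$ steps solve (2) within the factor $2m^\delta$, for any fixed $0\le\delta<1/2$.

Suppose that, for either norm, circuits of quasi-polynomial size reach this factor in depth $m^{1/2-\delta-\varepsilon}$ times a polylogarithm, where $0<\varepsilon<1/2-\delta$. Apply Theorem 1 with $m^{1/2-\delta}$ about $s\log^4s$. Then every circuit of large size $s$ is equivalent to one of quasi-polynomial size and depth at most $s^{1-\varepsilon}$. So the whole tradeoff between accuracy and parallel time is optimal, unless all circuits admit such a speedup.

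**Remark.** Our bounds are not sharp in every case. For (2) with a general norm, we leave open the factors between $\sqrt D$ and $D$. The proof closes this interval whenever $\omega=D^{1-o(1)}$. For (1), Theorem 2 says nothing when $\log D\le\sqrt{\log m}$. We also do not know whether a fast parallel algorithm can solve the ordinary Chebyshev problem within $m^{1/2-\varepsilon}$.
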